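# Approximating Total Variation under General Convex Constraints on Frame Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the total variation of periodic images with $N^d$ pixels, $d\ge2$ fixed, can be reproduced by a norm that depends only on the moduli of frame coefficients. If the coefficients may be chosen freely in a frame with at most $M$ elements, and $M$ exceeds a fixed power of $N$, the least possible distortion has the exact order
$$1+\frac{\log N}{\sqrt{\log M\,\log\log N}}.$$
If the coefficients must be computed by a dual frame, the least distortion lies between constant multiples of $(\log N/\log\log N)^{2/3}$ and $(\log N)^{2/3}$. This lower bound holds for frames of any finite size, and redundancy two suffices for the upper bound. In particular, the local unconditional structure constant of discrete $BV$ grows with exponent $2/3$.

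**Keywords.** Linear inverse problems, total variation, frames, generalized shrinkage, unconditional structure

## 1 Scope of the Problem

A standard way to recover an image $f$ from noisy data $g\approx Tf$ is to minimize
$$\mathcal F(f)=\|g-Tf\|^2+2\alpha J(f),\tag{1.1}$$
where $J$ is the total variation [ROF92]. Daubechies, Teschke and Vese [DTV06] treat such problems by a Landweber step followed by a generalized shrinkage $Id-P_{\alpha\mathcal C}$. Here the penalty is the support function of the convex set $\mathcal C$. For total variation they find the projection awkward to implement. They also run a second scheme, in which $f=F^*c$ is expanded in a frame and the $\ell_1$ norm of $c$ is penalized; compare [DT05].

Their framework allows much more than $\ell_1$. Let $\|\cdot\|_Z$ be any norm on the coefficients, with dual unit ball $\mathcal C$. In finite dimensions, and after scaling so that $\|TF^*\|<1$, the iteration
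$$c_{n+1}=(Id-P_{\alpha\mathcal C})\big(c_n+FT^*(g-TF^*c_n)\big)\tag{1.2}$$
converges to a minimizer of
$$\mathcal F_Z(c)=\|g-TF^*c\|^2+2\alpha\|c\|_Z.\tag{1.3}$$
Call the norm *solid* if it depends only on the moduli $|c_\lambda|$. Then $Id-P_{\alpha\mathcal C}$ is a shrinkage in the literal sense: it multiplies each coefficient by a factor in $[0,1]$. Besov and Triebel–Lizorkin sequence norms are solid, as are group sparsity norms and sorted $\ell_1$ norms.

This raises the question of how close (1.3) can come to (1.1) when both the frame and the constraint are at our disposal. We answer it for the two usual ways of assigning coefficients to an image. With freely chosen coefficients, a suitable frame of polynomial size achieves distortion of order $\sqrt{\log N/\log\log N}$, and no frame of polynomial size does better. Bounded distortion becomes possible exactly when $\log M$ reaches the order $(\log N)^2/\log\log N$. With coefficients given by a dual frame, the optimal distortion is $(\log N)^{2/3+o(1)}$, however many elements are allowed.

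Wavelet coefficients describe $BV$ up to a weak-$\ell_1$ gap [CDPX99, CDDD03], and the Haar basis gives distortion $O(\log N)$. The difference between analysis and synthesis penalties is discussed in [EMR07]. The closest earlier result is the theorem of Pełczyński and Wojciechowski [PW03] that $BV$ in several variables has no local unconditional structure in the sense of Gordon and Lewis [GL74]. Our second theorem is a quantitative form of it, and we have not found earlier rates for either of our two problems. Rates are known for a different problem, the embedding of transportation norms into $L_1$. There Naor and Schechtman [NS07] obtained the lower bound $\sqrt{\log N}$ by discretizing Kislyakov's argument [Kis75], and the sharp order $\log N$ is now known; see [GORY26] and the planar result of Gartland and Ostrovskii discussed there.

Several of our tools have precedents. Curves perturbed at many scales appear in the work of Leighton and Shor [LS89]. Summation over scales by coarea and isoperimetry is used in [GORY26]. That a boundary is flat at most scales goes back to Jones [Jon90], and monotone quantities under smoothing are used in a related way by Stolyarov [Sto22]. Averaging independent samples is Maurey's method [Pis81].

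Section 2 fixes the setting and states the theorems. Section 3 proves the lower bounds, Section 4 constructs the frames, and Section 5 lists what remains open.

## 2 Penalization by a solid norm

### 2.1 Preliminaries

Fix $d\ge2$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$. We write $L=\log N$.

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ let $J(f)=|Df|(\mathbb T^d)$. Let $V_N$ be the space of real functions of mean zero that are constant on each of the $N^d$ pixels, and let $Q$ be the orthogonal projection onto $V_N$. On $V_N$, the usual finite difference versions of total variation are equivalent to $J$, uniformly in $N$.

For a bounded function $u$ of mean zero put
$$\|u\|_*=\sup\{\langle f,u\rangle: J(f)\le1\}.$$
If $u=\operatorname{div}v$, then $\|u\|_*\le\|v\|_\infty$. Conversely, $J(f)=\sup_{\|u\|_*\le1}\langle f,u\rangle$.

We use the coarea formula and the Poincaré, trace and isoperimetric inequalities [AFP00]. They have the following standard consequences. Let $\mathsf E$ denote averaging over the cells of a grid of mesh $\ell$. If the cube $q$ is a union of cells and $f_q$ is the mean of $f$ on $q$, then
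$$\|f-\mathsf Ef\|_{L_1(q)}\lesssim\ell\,|Df|(q^\circ),\qquad J\big(1_q(\mathsf Ef-f_q)\big)\lesssim|Df|(q^\circ).\tag{2.1}$$
The second bound also holds for the variation in $\mathbb R^d$ of the extension by zero. In particular, $J(Qf)\lesssim J(f)$ and $\|Qu\|_*\lesssim\|u\|_*$. Every $r\in V_N$ has the *pixel expansion*
$$r=\sum_q r(q)\,Q1_q,\qquad \sum_q|r(q)|\,J(Q1_q)\le2dN\|r\|_1.\tag{2.2}$$

A *frame* is a finite spanning family $(\phi_\lambda)$ of nonzero elements of $V_N$, and $F^*c=\sum c_\lambda\phi_\lambda$. A *dual frame* is a family $(\psi_\lambda)$ in $V_N$ such that $f=\sum\langle f,\psi_\lambda\rangle\phi_\lambda$ for all $f\in V_N$. We call a solid norm *admissible* if $J(F^*c)\le\|c\|_Z$ for all $c$; this only fixes its scale. The induced penalty on images is
$$J_Z(f)=\min\{\|c\|_Z:F^*c=f\}\ \ge J(f).$$

**Example 1.** Let $N$ be a power of two. The Haar basis with a suitably weighted $\ell_1$ norm satisfies $J\le J_Z\lesssim(\log N)J$, since each level costs $O(J(f))$. Its coefficients are linear in $f$.

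**Example 2.** Take all nonzero $Q1_\Omega$, with $\Omega$ a union of pixels, and the $\ell_1$ norm with weights $J(1_\Omega)$. By coarea, $J_Z=J$. This frame is exponentially large, and the optimal coefficients are nonlinear in $f$.

### 2.2 Reformulation of the problem

We consider two quantities.

- $D_{\rm syn}(N,M)$ is the infimum of all $D$ such that $J_Z\le DJ$ for some frame with at most $M$ elements and some admissible solid norm.
- $D_{\rm lin}(N)$ is the infimum of all $D$ such that $\|(\langle f,\psi_\lambda\rangle)_\lambda\|_Z\le DJ(f)$ on $V_N$ for some frame of any size, some dual frame and some admissible solid norm.

The second is the local unconditional structure constant of $(V_N,J)$.

**Lemma 2.1** *(i) The smallest admissible solid norm for a given frame is*
$$[c]:=\max_{|\sigma_\lambda|\le1}J\Big(\sum\sigma_\lambda c_\lambda\phi_\lambda\Big)=\sup_{\|u\|_*\le1}\sum|c_\lambda|\,|\langle\phi_\lambda,u\rangle|.\tag{2.3}$$
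*(ii) For an admissible norm, $J_Z\le DJ$ holds if and only if $\min\mathcal F_Z\le D\min_{V_N}\mathcal F$ for all $T$, $g$ and $\alpha>0$. In that case every minimizer $c$ of (1.3) satisfies $\mathcal F(F^*c)\le D\min_{V_N}\mathcal F$.*

*Proof.* A solid norm does not increase under multiplication by factors $|\sigma_\lambda|\le1$. This and duality give (i). In (ii), the direct implication and the last assertion follow from $J\le J_Z\le DJ$ and $D\ge1$. For the converse, take $T=Id$ and $g=f$, divide by $2\alpha$, and let $\alpha\to0$. ■

Thus $D_{\rm syn}$ is the best factor within which a scheme (1.2) reproduces the minimum of (1.1) for all operators and data. By (i), $D_{\rm lin}$ is the least possible worst-case increase of total variation under shrinkage of the coefficients $\langle f,\psi_\lambda\rangle$.

**Theorem 2.1** *Let $d\ge2$ and $N\ge3$. For every $M\ge N^d$,*
$$D_{\rm syn}(N,M)\gtrsim1+\frac{\log N}{\sqrt{\log M\,\log\log N}}.$$
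*There is a constant $C_d$ such that the reverse inequality holds for every $M\ge N^{C_d}$.*

**Theorem 2.2** *Let $d\ge2$ and $N\ge3$. Then*
$$\Big(\frac{\log N}{\log\log N}\Big)^{2/3}\lesssim D_{\rm lin}(N)\lesssim(\log N)^{2/3}.$$
*The upper bound is achieved by a frame with at most $2N^d$ elements.*

For bounded $N$, both theorems follow from $D\ge1$ and (2.2). From now on $N$ is large, and by Lemma 2.1 we use only the norm $[\,\cdot\,]$.

## 3 Lower bounds for arbitrary frames

### 3.1 A random edge

In this section let
$$b=10\lceil L\rceil^7,\qquad\delta=L^{-3},$$
and let $K$ be the largest integer with $b^{K+1}\le\sqrt N$. Then $K\asymp L/\log L$ and $K\le L$. The functions we construct depend only on the first two coordinates, denoted by $(x,y)$.

Start from the root $R_0=[0,1)\times[0,b^{-2})$ and divide repeatedly into $b$ columns and $b$ rows. This gives families $\mathcal R_k$, $0\le k\le K$, of rectangles of width $\ell_k=b^{-k}$ and height $w_k=b^{-k-2}$.

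To each rectangle $R$ of level less than $K$ attach a uniform sign $\epsilon_R$. To each of its columns attach a uniform index in $\{1,\dots,b/5\}$. All these data are independent. In each column, the index chooses one child of $R$. Counting from the bottom, this child lies in the second fifth of $R$ if $\epsilon_R=-1$, and in the fourth fifth if $\epsilon_R=1$.

Let $\mathcal T^R$ consist of $R$, its chosen children, their chosen children, and so on. Put $\mathcal T=\mathcal T^{R_0}$ and $\mathcal T_k=\mathcal T\cap\mathcal R_k$. Above each $x$ lies exactly one rectangle of $\mathcal T_k$. Denote its mid-height by $\gamma_k(x)$, and put $\gamma=\gamma_K$.

Define the curve $\gamma_R$ from $\mathcal T^R$ in the same way, and let $e_R$ be the indicator of the part of $R$ below $\gamma_R$. Put $e=e_{R_0}$. If $R\in\mathcal T$, then $e_R=1_Re$.

Let $\chi$ be the piecewise linear function with values $0,-1,-1,1,1,0$ at $0,\frac15,\dots,1$, extended by zero. For $R=I_R\times[y_R,y_R+w_k)$ of level $k<K$, set
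$$\chi_R(x,y)=1_{I_R}(x)\,\chi\Big(\frac{y-y_R}{w_k}\Big),\qquad H_R=\partial_y\chi_R.$$
Sums involving $H_R$ always run over levels less than $K$. Put $h=\sum_{R\in\mathcal T}\epsilon_RH_R$. For $\phi\in V_N$ write
$$a_R=\langle\phi,H_R\rangle,\qquad A(\phi)^2=\sum_Ra_R^2,\qquad B(\phi)^2=\sum_{R\in\mathcal T}a_R^2.$$
We call $R$ *heavy* for $\phi$ if $|a_R|>\delta A(\phi)$, and *light* otherwise. There are at most $L^6$ heavy rectangles.

**Lemma 3.1** *For every outcome of the random data, the following hold.*

*(i) $J(e_R)\le4\ell_k$ for $R\in\mathcal R_k$, and $\langle Qe,h\rangle\ge K/2$.*

*(ii) If a sum $u=\sum\pm H_R$ contains at most one rectangle of each level, then $\|u\|_*\lesssim1$.*

*(iii) For every frame and every $c$,*
$$\sum|c_\lambda|A(\phi_\lambda)\lesssim K[c],\qquad\sum|c_\lambda|B(\phi_\lambda)\lesssim[c].$$

*Proof.* (i) The passage from level $i$ to level $i+1$ adds at most $(\ell_k/\ell_{i+1})w_i=\ell_k/b$ to the variation of the curve over $I_R$. Hence
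$$J(e_R)\le2\ell_k+2w_k+K\ell_k/b\le4\ell_k.$$
For $R\in\mathcal T_k$ we have $\langle e,H_R\rangle=\int_{I_R}\chi_R(x,\gamma(x))\,dx=\epsilon_R\ell_k$. Therefore $\langle e,h\rangle=K$. Since $h$ has mean zero and $\|h\|_\infty\le20b^{K+1}$, (2.1) gives $|\langle Qe-e,h\rangle|\lesssim N^{-1/2}$.

(ii) Average over the remaining coordinates and use coarea. It then suffices to test against a set $\Omega\subset\mathbb T^2$ of perimeter $p$. For $R\in\mathcal R_k$,
$$|\langle1_\Omega,H_R\rangle|\lesssim\min(\ell_k,\ p,\ p^2/w_k).$$
The three bounds come from $\|H_R\|_1=4\ell_k$, from $|\chi_R|\le1$, and from the isoperimetric inequality $\min(|\Omega|,1-|\Omega|)\lesssim p^2$. The levels with $\ell_k\le p$ and those with $w_k\ge p$ give geometric sums of size $O(p)$. At most two levels remain.

(iii) Let $s_R$ be new independent uniform signs. Rectangles of one level are disjoint, so $\|\sum_Rs_RH_R\|_*\le K$. Formula (2.3) and Khintchine's inequality give the first bound.

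For the second bound it is enough, in the same way, to show
$$\mathbb E_s\Big\|\sum_{R\in\mathcal T}s_RH_R\Big\|_*\lesssim1.\tag{3.1}$$
Levels $0$ and $1$ contribute at most $2$. Fix $2\le k<K$ and put $v_k=\sum_{R\in\mathcal T_k}s_R\chi_R$. Let $\tau_k(x)=s_R\epsilon_R$ for $x\in I_R$, $R\in\mathcal T_k$. Let $\bar\tau_k$ be the average of $\tau_k$ on the grid intervals of length $\ell_{k-1}$. Define
$$\Psi_k(x,y)=\zeta\Big(\frac{|y-\gamma_{k-1}(x)|}{\ell_{k-1}}\Big)\int_0^x(\tau_k-\bar\tau_k),$$
where $\zeta(t)=\min(1,(2-t)_+)$ and distances are taken on the circle.

The integral is at most $2\ell_{k-1}$ in modulus, and it vanishes wherever $\gamma_{k-1}$ jumps. So $\Psi_k$ is Lipschitz on the torus, and the field
$$\mathbf v_k=(\partial_y\Psi_k,\ v_k-\partial_x\Psi_k)$$
satisfies $|\mathbf v_k|\le5$ and $\operatorname{div}\mathbf v_k=\sum_{R\in\mathcal T_k}s_RH_R$.

If $|y-\gamma(x)|\ge3\ell_{k-1}$, then $\mathbf v_k=0$. If $|y-\gamma(x)|<w_{k+1}/5$, the point lies in a rectangle of $\mathcal T_{k+1}$. There $v_k=\tau_k$ and $\zeta=1$, so $\mathbf v_k=(0,\bar\tau_k)$. At any given point, at most five levels fall into neither case. Thus
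$$\Big\|\sum_k\mathbf v_k\Big\|_\infty\le25+\sum_k\|\bar\tau_k\|_\infty.$$
Each value of $\bar\tau_k$ is an average of $b$ independent signs, and there are at most $b^K$ values. Hence $\mathbb E_s\|\bar\tau_k\|_\infty\le\sqrt{2L/b}\le1/K$, which proves (3.1). ■

### 3.2 The synthesis case

*Proof of the lower bound in Theorem 2.1.* Since $D_{\rm syn}\ge1$, we may assume $\log M\le L^2$. Take a frame with at most $M$ elements in which every $f\in V_N$ has an expansion with $[c]\le DJ(f)$.

Reveal the selected rectangles and their signs level by level. Given the earlier levels, the columns are independent, and each child is chosen with probability at most $5/b$. Consequently, if each $\theta_R$ is a function of $\epsilon_R$ with $\mathbb Ee^{\theta_R}\ge1$, then
$$\mathbb E\exp\sum_{R\in\mathcal T\setminus\{R_0\}}\theta_R\le\exp\Big(\frac5b\sum_R(\mathbb Ee^{\theta_R}-1)\Big).\tag{3.2}$$

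Fix a frame element $\phi$ with $A(\phi)>0$. We apply (3.2) with three choices of $\theta_R$. For the first two, put $\theta_R=\pm\epsilon_Ra_R/(\delta A(\phi))$ on light rectangles. For the third, put $\theta_R=\log L$ on heavy rectangles. All other $\theta_R$ are zero.

Since $\cosh t-1\le t^2$ for $|t|\le1$, the right side of (3.2) is at most $\exp(1)$ in each case. So each of the three sums exceeds $\log M+3$ with probability at most $\exp(-2)/M$. There is therefore an outcome in which none of them does, for any frame element.

In that outcome, $\mathcal T$ contains at most $(\log M+3)/\log L$ heavy rectangles besides the root. Apply Cauchy–Schwarz to these rectangles and the root. For every $\lambda$ we obtain
$$|\langle\phi_\lambda,h\rangle|\lesssim\delta\log M\,A(\phi_\lambda)+\sqrt{\frac{\log M}{\log L}}\;B(\phi_\lambda).$$
Now expand $Qe=\sum c_\lambda\phi_\lambda$ with $[c]\lesssim D$. Lemma 3.1 and $\delta K\log M\le1$ give
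$$\frac K2\le\sum|c_\lambda|\,|\langle\phi_\lambda,h\rangle|\lesssim D\sqrt{\frac{\log M}{\log L}}.$$
Since $K\asymp L/\log L$, this is the asserted bound. ■

### 3.3 The linear case

Here a union bound over the frame is unavailable. We use linearity to test the frame both on the whole edge $e$ and on its pieces $e_R$. The exponent $2/3$ comes from balancing these two tests.

*Proof of the lower bound in Theorem 2.2.* Suppose that $c_\lambda(f)=\langle f,\psi_\lambda\rangle$ satisfies $[c(f)]\le DJ(f)$ on $V_N$. Since $c(f)=c(Qf)$, we have $[c(f)]\lesssim DJ(f)$ on all of $BV$.

We suppress the index $\lambda$ and write
$$X_R=\langle e_R,\psi\rangle,\qquad X=X_{R_0},\qquad\pi_R=\Pr(R\in\mathcal T),\qquad\xi_R=\mathbb E[\epsilon_RX_R].$$
The variable $X_R$ depends only on the data of rectangles contained in $R$. The event $R\in\mathcal T$ depends only on the other data. On that event, so does $X-X_R$. Hence
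$$\frac K2\le\mathbb E\langle Qe,h\rangle=\sum_\lambda\mathbb E[X\langle\phi,h\rangle]=\sum_\lambda\sum_R\pi_Ra_R\xi_R.\tag{3.3}$$

For each level $k$ we have $\sum_{S\in\mathcal R_k}\pi_S\ell_k=1$. Apply (2.3) and Lemma 3.1 to the coefficients of $e_S$ and take expectations. This gives
$$\sum_\lambda\sum_{S\in\mathcal R_k}\pi_S\,\mathbb E|X_S|\,A(\phi)\lesssim KD,\qquad\sum_\lambda\sum_{S\in\mathcal R_k}\pi_S\,\mathbb E|X_S|\,|\langle\phi,u_S\rangle|\lesssim D.\tag{3.4}$$
The second bound holds whenever the $u_S$ do not depend on $\lambda$ and satisfy $\|u_S\|_*\lesssim1$. By the first bound, the light rectangles contribute $O(\delta K^2D)=O(D)$ to (3.3).

*Step 1: conditioning the heavy terms.* Put $m=\lceil K^{2/3}\rceil$. For $R$ of level $i<K$, let $k(R)$ be the least multiple of $m$ greater than $i$, or $K$ if that is smaller.

Let $G_S$ be the event that $\mathcal T^S$ contains no heavy rectangle strictly inside $S$. Each such rectangle is selected with probability at most $5/b$, and $5L^6/b\le\frac12$. So for any family of disjoint rectangles $S$,
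$$\prod_S\Pr(G_S)\ge1-\sum_S\Pr(G_S^c)\ge\tfrac12.$$
For heavy $R$ define
$$\rho_R=\prod_{S\in\mathcal T^R\cap\mathcal R_{k(R)}}\frac{1_{G_S}}{\Pr(G_S)},\qquad\tilde\xi_R=\mathbb E[\epsilon_R\rho_RX_R].$$
Then $0\le\rho_R\le2$. Given the data of levels less than $k(R)$, the conditional mean of $\rho_R$ is $1$. In particular, $\mathbb E[\epsilon_R\rho_R]=0$.

Given the same data, $X_R$ is a constant plus the sum of the independent variables $X_S$, $S\in\mathcal T^R\cap\mathcal R_{k(R)}$. It follows that
$$\pi_R(\xi_R-\tilde\xi_R)=\sum_{S\in\mathcal R_{k(R)},\,S\subset R}\pi_S\,\epsilon(R,S)\,\big(\mathbb EX_S-\mathbb E[X_S\mid G_S]\big).$$
Here $\epsilon(R,S)$ is $1$ if $S$ lies in the upper half of $R$, and $-1$ otherwise. The last factor is at most $3\mathbb E|X_S|$ in modulus.

Fix a value $k$ of $k(R)$. Multiply by $a_R$ and sum over the heavy $R$ with $k(R)=k$. For a given $S\in\mathcal R_k$, the resulting sum of the terms $\epsilon(R,S)a_R$ differs by at most $K\delta A(\phi)$ from $\langle\phi,u_S\rangle$, where
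$$u_S=\sum_{R\supsetneq S,\ k(R)=k}\epsilon(R,S)H_R.$$
This function does not depend on $\lambda$, and $\|u_S\|_*\lesssim1$ by Lemma 3.1(ii). By (3.4), each of the $\lceil K/m\rceil$ values of $k$ contributes $O(D)$. Thus
$$\Big|\sum_\lambda\sum_{R\text{ heavy}}\pi_Ra_R(\xi_R-\tilde\xi_R)\Big|\lesssim DK/m.\tag{3.5}$$

*Step 2: the conditioned terms.* Let $O_R$ be the event that $R\in\mathcal T$ and that $\mathcal T$ contains no heavy rectangle disjoint from $R$.

If $R'$ is disjoint from $R$ and $\pi_R>0$, then $\Pr(R'\in\mathcal T\mid R\in\mathcal T)\le5/b$. To see this, consider the column of the parent of $R'$ that contains $R'$. If this column also contains $R$, then $R'$ cannot be chosen. Otherwise the index of the column is independent of the event $R\in\mathcal T$. A union bound now gives $\Pr(O_R)\ge\pi_R/2$.

The event $O_R$ does not depend on the data of rectangles contained in $R$. Since $\mathbb E[\epsilon_R\rho_R]=0$, we get $\mathbb E[1_{O_R}\epsilon_R\rho_RX]=\Pr(O_R)\tilde\xi_R$. Therefore
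$$\pi_R|\tilde\xi_R|\le4\,\mathbb E\big[1_{O_R}1_{\{\rho_R>0\}}|X|\big].$$

In a given outcome, consider the heavy rectangles for which both indicators equal $1$. They belong to $\mathcal T$, and they are nested by the definition of $O_R$. If $R$ is the largest of them, then $\rho_R>0$ forces all of them to have level at most $k(R)$. So there are at most $m+1$ of them. Cauchy–Schwarz and Lemma 3.1(iii) yield
$$\sum_\lambda\sum_{R\text{ heavy}}\pi_R|a_R\tilde\xi_R|\le4\sqrt{m+1}\;\mathbb E\sum_\lambda|X|\,B(\phi)\lesssim D\sqrt m.\tag{3.6}$$

Combining (3.3), (3.5) and (3.6) gives $K\lesssim D(K/m+\sqrt m)$. Hence $D\gtrsim K^{2/3}$. ■

## 4 Construction of the frames

### 4.1 The synthesis case

We write an image as the mean of a random chain of local patterns, with one pattern at each scale. The pairing of such a chain with a test function has small variance. Moreover, most of its patterns are nearly flat, so there are only polynomially many chains.

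We now choose new parameters:
$$\kappa=d(d+2),\qquad j=4(2\kappa+d+2),\qquad b=\lfloor L^{1/(8j+4d)}\rfloor.$$
Let $K$ be the least integer with $b^K\ge N$. Again $K\asymp L/\log L$. Let $\mathsf E_k$ denote averaging on the half-open grid cubes of side $b^{-k}$.

Let $\mathcal P$ be the space of mean-zero functions that are supported in $[0,1)^d$ and constant on its $b^d$ subcubes. We norm it by the variation in $\mathbb R^d$. For $a\in\mathcal P$ and $q=z+\ell[0,1)^d$, put $a^q(x)=\ell^{1-d}a((x-z)/\ell)$. Then $J(a^q)\le\|a\|$.

Fix $f=1_\Omega$ with $0<J(f)<\infty$, and put $\mu=|Df|$. For a cube $q$ of level $k$ with $\mu(q)>0$, define its *pattern* $g_q\in\mathcal P$ by
$$(g_q)^q=\frac{1_q(\mathsf E_{k+1}f-\mathsf E_kf)}{\mu(q)}.$$
By (2.1), $\|g_q\|\le C_1$ for a constant $C_1$. If $\mu(q)=0$, the numerator vanishes.

Choose a random point $Y$ with law $\mu/J(f)$, and let $q_k$ be the cube of level $k$ containing it. Then $n_k=Df(q_k)/\mu(q_k)$ is a martingale in the unit ball of $\mathbb R^d$. We call a cube $q$ of level $k$ *flat* if
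$$\mathbb E\big[|n_{k+j}-n_k|^2\mid q_k=q\big]\le b^{-2j}.$$

**Lemma 4.1** *There is a set $\mathcal A_0\subset\mathcal P$, independent of $\Omega$, with at most $b^C$ elements, all of norm at most $C_1$, such that the pattern of every flat cube lies within distance $b^{-d}$ of $\mathcal A_0$.*

*Proof.* Rescale $q$ to the unit cube, and let $p$ be the rescaled value of $\mu(q)$. Then $g_q=\Lambda f/p$, where $\Lambda$ is the orthogonal projection onto $\mathcal P$. This projection satisfies
$$\|\Lambda u\|\lesssim b\inf_{t\in\mathbb R}\|u-t\|_{L_1(q)}.$$
If $p\ge b^\kappa$, it follows that $\|g_q\|\lesssim b^{-d-1}$. If $p\le b^{-\kappa}$, the relative isoperimetric inequality gives $\|g_q\|\lesssim bp^{1/(d-1)}\le b^{-d-1}$.

Suppose now that $b^{-\kappa}<p<b^\kappa$. Put $\eta=b^{-j}$ and $n=Df(q)/p$. Flatness implies
$$\sum_{q'}|Df(q')-n\mu(q')|\le\eta p,$$
where $q'$ runs over the subcubes of side $\eta$.

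Let $\rho_s$ be a nonnegative smooth mollifier of radius $s=\sqrt\eta$, and put $\tilde f=f*\rho_s$. On the cube $q_s=(s,1-s)^d$ we have
$$\nabla\tilde f=n\,(\mu*\rho_s)+r,\qquad\|r\|_{L_1(q_s)}\lesssim(\eta+\eta/s)p\lesssim sp.$$
Indeed, moving the measure $Df-n\mu$ on each $q'$ to the centre of $q'$ changes its mollification by $O(\eta p/s)$ in $L_1$.

Let $\nu$ be the direction of $n$, or any unit vector if $n=0$. For $x,y\in q_s$ with $(y-x)\cdot\nu\ge0$, the difference $\tilde f(x)-\tilde f(y)$ is at most the integral of $|r|$ along the segment $[x,y]$. Integrate over such pairs, as in the proof of the Poincaré inequality on a convex set. Using also $\|f-\tilde f\|_{L_1(q_s)}\lesssim sp$ and $|q\setminus q_s|\lesssim s$, we obtain
$$\iint_{x,y\in q,\ (y-x)\cdot\nu\ge0}(f(x)-f(y))_+\,dx\,dy\lesssim s(1+p).$$

Choose $H=\{x\in q:x\cdot\nu>t\}$ with $|H|=|\Omega\cap q|$ and $|t|\le\sqrt d$. Every pair $x\in(\Omega\cap q)\setminus H$, $y\in H\setminus\Omega$ contributes $1$ to this integral. Hence $\|f-1_H\|_{L_1(q)}\lesssim\sqrt{s(1+p)}$, and
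$$\|g_q-\Lambda1_H/p\|\lesssim b^{1+2\kappa}\eta^{1/4}=b^{-d-1}.$$

On the parameter range in question, the map $(\nu,t,p)\mapsto\Lambda1_H/p$ is Lipschitz with constant at most $b^C$. So all flat patterns, of all sets $\Omega$, are covered by $b^C$ balls of radius $O(b^{-d-1})$. For large $N$ this radius is at most $b^{-d}/2$. Take one flat pattern from each ball that contains one. ■

*Proof of the upper bound in Theorem 2.1.* Let $\mathcal A_1$ be a $(C_1+1)$-net, with at most $5^{b^d}$ elements, in the ball of radius $2(C_1+1)$ of $\mathcal P$. By separation, its convex hull contains the ball of radius $C_1+1$.

*Step 1: the random chain.* Given $Y$, draw independent patterns $a_0,\dots,a_{K-1}$ with means $g_{q_0},\dots,g_{q_{K-1}}$, as follows.

If $q_k$ is not flat, draw $a_k$ from $\mathcal A_1$. If $q_k$ is flat, Lemma 4.1 lets us write
$$g_{q_k}=(1-b^{-d})a+b^{-d}a',\qquad a\in\mathcal A_0,\quad\|a'\|\le C_1+1.$$
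Take $a_k=a$ with probability $1-b^{-d}$. Otherwise draw $a_k$ from $\mathcal A_1$ with mean $a'$.

Put $\Gamma=\sum_{k<K}(a_k)^{q_k}$. Then
$$J(f)\,\mathbb E\Gamma=\mathsf E_Kf-\mathsf E_0f.$$
We claim that, for $\|u\|_*\le1$,
$$|\mathbb E\langle\Gamma,u\rangle|\lesssim1,\qquad\mathbb E\langle\Gamma,u\rangle^2\lesssim K.\tag{4.1}$$
Given $Y$, the variable $\langle\Gamma,u\rangle$ is a sum of $K$ independent bounded terms, so its conditional variance is $O(K)$. Its conditional means given $q_k$ form the martingale
$$\sum_{i<k}\langle(g_{q_i})^{q_i},u\rangle+\frac{\langle1_{q_k}(\mathsf E_Kf-\mathsf E_kf),u\rangle}{\mu(q_k)},\qquad0\le k\le K.$$
By (2.1), this martingale has a bounded initial value and bounded increments. This proves (4.1).

*Step 2: counting the chains.* Orthogonality of martingale increments gives
$$\sum_{i\ge k}\mathbb E\big[|n_{i+j}-n_i|^2\mid q_k\big]\le j.$$
So, given $q_k$, the expected number of nonflat cubes $q_i$ with $i\ge k$ is at most $jb^{2j}$. Expanding the square, we see that the total number of nonflat cubes has second moment at most $2j^2b^{4j}$.

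The number of draws from $\mathcal A_1$ at flat cubes is dominated by a binomial variable with parameters $K$ and $b^{-d}$. Hence the probability of more than $3Kb^{-d}$ draws from $\mathcal A_1$ in total is at most
$$Cb^{4j+2d}K^{-2}+\exp(-Kb^{-d}/3)=o(1/K),$$
uniformly in $\Omega$.

Set $\Gamma'=0$ on this exceptional event and $\Gamma'=\Gamma$ otherwise. By (4.1) and Cauchy–Schwarz,
$$J\big(\mathbb E(\Gamma-\Gamma')\big)=o(1),$$
and (4.1) also holds for $\Gamma'$.

A nonzero value of $\Gamma'$ is determined by the last cube, the set of levels at which $\mathcal A_1$ is used, and the patterns. So all values of $\Gamma'$ lie in a set $\mathcal G$, independent of $\Omega$, with
$$|\mathcal G|\le1+b^{dK}\,2^K\,b^{CK}\,5^{3K}\le N^{C'}.$$

*Step 3: the frame.* For an integer $t\ge1$, take the pixel elements $Q1_q$ together with all nonzero $Q$-projections of averages of $t$ members of $\mathcal G$. For a suitable $C_d$, this frame has at most $N^{C_dt}$ elements. Give it the norm $[\,\cdot\,]$, and put $\Theta=\max_{V_N\setminus\{0\}}J_Z/J$, which is finite.

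Let $\bar\Gamma$ be the average of $t$ independent copies of $\Gamma'$. Then
$$Qf=J(f)\,\mathbb EQ\bar\Gamma+J(f)\,Q\mathbb E(\Gamma-\Gamma')+Q(f-\mathsf E_Kf).$$
The first term has the coefficients $c_\lambda=J(f)\Pr(Q\bar\Gamma=\phi_\lambda)$. By (2.3) and (4.1),
$$[c]=J(f)\sup_{\|u\|_*\le1}\mathbb E|\langle\bar\Gamma,Qu\rangle|\lesssim\big(1+\sqrt{K/t}\big)J(f).$$
For large $N$, the second term has variation at most $J(f)/2$, so its $J_Z$ norm is at most $\Theta J(f)/2$. The third term has $J_Z$ norm $O(J(f))$ by (2.1) and (2.2).

By coarea, every element of $V_N$ is a positive combination of functions $Q1_\Omega$ whose variations add up to its own. Therefore
$$\Theta\le C\big(1+\sqrt{K/t}\big)+\Theta/2.$$
Taking $t=\lfloor\log M/(C_dL)\rfloor$ gives $\Theta\lesssim1+L/\sqrt{\log M\log L}$. ■

### 4.2 The linear case

We group the dyadic frequencies into blocks of at most $m$ octaves. In each block we sample the gradient at the finest scale and invert the gradient by a Fourier multiplier. Shrinking the samples then costs about $\sqrt m$ where the edges are coherent. It costs $m$ only on the part of the gradient that cancels within the block.

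Let $\theta$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $S_i$ be the Fourier multiplier $\theta(2^{-i}\xi)$, and put $\Delta_i=S_i-S_{i-1}$. Thus $S_{-1}=0$ on $V_N$.

Let $P_t$ be the Poisson semigroup, with symbol $e^{-2\pi t|\xi|}$ and kernel $p_t(x)\asymp t(t+|x|)^{-d-1}$. Convolutions are taken over $\mathbb R^d$, with periodic extension. We use three elementary facts.

- (a) We have $p_s(x)\asymp p_t(x')$ if $s\asymp t$ and $|x-x'|\lesssim t$.
- (b) Suppose $\beta$ is supported in $|\xi|\le4$ and has bounded derivatives up to order $d+1$. Then the kernel of $\beta(2^{-i}\xi)$ is $O(p_{2^{-i}})$.
- (c) The same kernel bound holds for $\beta(\xi)=\theta(\xi)e^{2\pi|\xi|}$. To see this, write $e^{2\pi|\xi|}=2\cosh(2\pi|\xi|)-e^{-2\pi|\xi|}$ and use (a) and (b).

For integers $-1\le k<k'$, put $l=k'+2$, and let $\mathcal Z$ be the lattice of mesh $2^{-l-2}$ in $\mathbb T^d$. Let $\delta_z$ be the Dirac mass at $z$. For $z\in\mathcal Z$ and $1\le r\le d$, define
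$$c_{z,r}(f)=|\mathcal Z|^{-1}\partial_rS_lf(z),\qquad\varphi_{z,r}=(\operatorname{div}\nabla)^{-1}\partial_r(S_{k'}-S_k)\delta_z.$$
Lattice quadrature is exact for the trigonometric polynomials involved, so
$$\sum_{z,r}c_{z,r}(f)\varphi_{z,r}=(S_{k'}-S_k)f.\tag{4.2}$$
The numbers $E_i=\|P_{2^{-i}}Df\|_1$ are nondecreasing in $i$ and bounded by $J(f)$.

**Proposition 4.1** *If $k'-k\le m$ and $|\sigma_{z,r}|\le1$, then*
$$J\Big(\sum\sigma_{z,r}c_{z,r}(f)\varphi_{z,r}\Big)\lesssim\sqrt m\,J(f)+m(E_l-E_k).$$

*Proof.* We may assume that $f$ is not constant. Let $v$ be the vector measure with components $\sum_z\sigma_{z,r}c_{z,r}(f)\delta_z$, and put $\Pi(\xi)=\xi\xi^{\mathsf T}/|\xi|^2$. The gradient to be estimated is
$$\sum_{i=k+1}^{k'}\Pi(D)\Delta_iv.$$

*Step 1: two bounded martingales.* Put $w=|P_{2^{-l}}Df|$. For $k\le i<l$ define
$$U_i=P_{2^{-i}}Df,\qquad V_i=P_{2^{-i}}v,\qquad W_i=P_{2^{-i}-2^{-l}}w>0.$$
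Then $|U_i|\le W_i$ and $\int W_i=E_l$. By (c), $|\nabla S_lf|\lesssim P_{2^{-l}}w$. Comparing the lattice sum with an integral by means of (a), we get $P_{2^{-l}}|v|\lesssim P_{2^{-l}}w$. Consequently,
$$|V_i|+|S_iv|\lesssim P_{2^{-i}}|v|\lesssim W_i.\tag{4.3}$$
So the ratios $n_i=U_i/W_i$ and $s_i=V_i/W_i$ are bounded. Moreover,
$$\int_{\{|n_i|<1/2\}}W_i\le2\int(W_i-|U_i|)\le2(E_l-E_k).\tag{4.4}$$

For $k<i\le k'$ put $t_i=3\cdot2^{-i-1}$. The operator $P_{t_i}$ maps $(U_{i+1},V_{i+1},W_{i+1})$ to $(U_{i-1},V_{i-1},W_{i-1})$. Define
$$\omega_i(x)=\int p_{t_i}(x-y)\,W_{i+1}(y)\big(|n_{i+1}(y)-n_{i-1}(x)|+|s_{i+1}(y)-s_{i-1}(x)|\big)\,dy,$$
$$F_i=\int W_i\,(|n_i|^2+|s_i|^2)\lesssim J(f).$$
If the two differences in $\omega_i$ are replaced by their squares, the integral over $x$ equals $F_{i+1}-F_{i-1}$. Two applications of Cauchy–Schwarz give
$$\sum_i\|\omega_i\|_1\lesssim\sum_i\sqrt{J(f)(F_{i+1}-F_{i-1})}\lesssim\sqrt m\,J(f).\tag{4.5}$$

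*Step 2: freezing the direction.* The matrix function $G(n)=nn^{\mathsf T}/\max(|n|^2,\frac14)$ is bounded and Lipschitz. We claim that, pointwise,
$$\big|\Pi(D)\Delta_iv-G(n_{i-1})\Delta_iv\big|\lesssim\omega_i+1_{\{|n_{i-1}|<1/2\}}W_{i-1}.\tag{4.6}$$
Where $|n_{i-1}|<\frac12$, this follows from (a), (b) and (4.3).

At any other point $x$, freeze $n=n_{i-1}(x)$, $s=s_{i-1}(x)$ and $\nu=n/|n|$. Then $G(n)=\Pi(\nu)$. The left side of (4.6) is the modulus of $\beta(2^{-i}D)V_{i+1}$ at $x$, where
$$\beta(\xi)=(\Pi(\xi)-\Pi(\nu))\,(\theta(\xi)-\theta(2\xi))\,e^{\pi|\xi|}.$$
Decompose
$$V_{i+1}=(V_{i+1}-sW_{i+1})-\frac{s}{|n|}\,\nu\cdot(U_{i+1}-nW_{i+1})+\frac s{|n|}\,\nu\cdot U_{i+1}.$$
By (a) and (b), the first two terms contribute $O(\omega_i(x))$.

For the third term, note that $\beta(\xi)(\nu\cdot\xi)$ vanishes on the line $\mathbb R\nu$, because $\Pi$ is even and homogeneous of degree zero. Write $\xi^\perp=\xi-(\nu\cdot\xi)\nu$. Taylor's formula in $\xi^\perp$, followed by multiplication with $\theta(\xi/2)$, gives
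$$\beta(\xi)(\nu\cdot\xi)=\sum_r\beta_r(\xi)\,\xi^\perp_r,$$
where the $\beta_r$ satisfy (b) uniformly in $\nu$. Since $U_{i+1}$ is a gradient, the third term contributes at most $CP_{t_i}|U_{i+1}^\perp|(x)$. This is $O(\omega_i(x))$, because $|U^\perp_{i+1}|\le|U_{i+1}-nW_{i+1}|$. So (4.6) holds.

*Step 3: summation by parts.* We have
$$\sum_{i=k+1}^{k'}G(n_{i-1})\Delta_iv=G(n_{k'-1})S_{k'}v-G(n_k)S_kv-\sum_{i=k+1}^{k'-1}\big(G(n_i)-G(n_{i-1})\big)S_iv.$$
By (4.3), the two boundary terms have $L_1$ norm $O(J(f))$. At a point $x$, the $i$th term of the last sum is bounded by a constant times
$$|n_i-n_{i-1}|W_i(x)=\big|P_{2^{-i-1}}\big(U_{i+1}-n_{i-1}(x)W_{i+1}\big)(x)\big|\lesssim\omega_i(x).$$
Together with (4.4), (4.5) and (4.6), this proves the proposition. ■

*Proof of the upper bound in Theorem 2.2.* Let $m=\lceil L^{2/3}\rceil$, and choose the integer $I$ with $2^I\le NL^{-1/2}<2^{I+1}$. Divide $(-1,I]$ into $O(L/m)$ consecutive blocks $(k,k']$ of length at most $m$.

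The frame consists of the pixel elements and the nonzero $Q\varphi_{z,r}$ of all blocks. It has $N^d+O(2^{dI})\le2N^d$ elements. By (4.2), every $f\in V_N$ satisfies
$$f=\sum_{\text{blocks}}\sum_{z,r}c_{z,r}(f)\,Q\varphi_{z,r}+Q(f-S_If).$$
We expand the last term in pixels. All coefficients are then linear in $f$, so they are given by a dual frame.

Since $\|f-S_If\|_1\lesssim2^{-I}J(f)$, the pixel coefficients contribute $O(L^{1/2}J(f))$ to $[c]$ by (2.2). The intervals $[k,k'+2]$ have bounded overlap, so the differences $E_l-E_k$ add up to $O(J(f))$. Proposition 4.1 and $J(Q\,\cdot)\lesssim J(\cdot)$ now give
$$[c(f)]\lesssim\Big(\frac Lm\sqrt m+m+L^{1/2}\Big)J(f)\lesssim L^{2/3}J(f).\qquad ■$$

## 5 Conclusion

General convex constraints on frame coefficients can reproduce total variation more faithfully than the Haar estimate suggests. However, no frame of polynomial size, and no pair of dual frames of any size, does so uniformly in the discretization. For freely chosen coefficients and $M\ge N^{C_d}$ we have found the exact order of the loss. For linear coefficients we have found its exponent, $2/3$.

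A factor $(\log\log N)^{2/3}$ separates the two bounds in Theorem 2.2, and we have not closed this gap. We have also not optimized $C_d$, and we give no fast algorithm for the projection $P_{\alpha\mathcal C}$ associated with the norm (2.3). Finally, our lower bounds concern the worst image and the worst shrinkage factors. They are compatible with the stability in $BV$ of the particular Haar thresholding rule studied in [CDPX99].
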